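\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{A Log-Uniform Law for Pivoted LU Factors and the\\ Randomized LU-CholeskyQR Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CholeskyQR can be preconditioned by the triangular factor from either a QR or an LU decomposition of a random sketch. In this paper, we find the limiting singular value distribution behind the LU choice. For a Gaussian matrix of order $n$, the pivoted LU factors satisfy $\sigma_j(L)=n^{1/2-j/n+o(1)}$ and $\sigma_j(U)=n^{1-j/n+o(1)}$, apart from $o(n)$ indices at the two ends. The law holds simultaneously for all pivot orders with bounded multipliers, including partial, rook and complete pivoting. It determines the bulk spectrum of the preconditioned matrix for every input. We also prove that, with a Gaussian sketch of polynomial size, no pivoting or column scaling brings the condition number below order $n/\log^3 n$. The main tool is an exact factorization of each principal minor of $L^TL$ into independent reciprocal beta variables.
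\end{abstract}

\section{Introduction}\label{sec:intro}

The QR decomposition of a tall matrix $A\in\R^{m\times n}$ is a basic step in least squares, Krylov methods and low-rank approximation. CholeskyQR computes it from the Gram matrix $A^TA$. This is fast, but its loss of orthogonality is governed by the square of the condition number \cite{YNYF}. The method is therefore applied to a preconditioned matrix
\[
X=A\widehat U^{-1},\qquad \widehat U\in\R^{n\times n}\text{ upper triangular}.
\]

Fan, Guo and Lin \cite{FGL} proposed to obtain $\widehat U$ from a random sketch of $A$ with $l\ge n$ rows, by either a QR or an LU decomposition. They analyzed the QR version, and their bound gives $\cond(X)\le13$ with high probability for a Gaussian sketch with $l=2n$. That version has since been studied in detail; see, for example, \cite{Bal,GI}. The LU version has a cheaper preconditioning step. It was somewhat less accurate in the experiments of \cite{FGL}, and was not analyzed there. LU decomposition also enters other variants of CholeskyQR \cite{FGQ,TOO}.

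For a Gaussian sketch, the LU version leads to a basic question about Gaussian elimination: \emph{what are the singular values of the LU factors of a random matrix?} Most of the theory of random elimination concerns a different quantity, the growth factor. Trefethen and Schreiber \cite{TS} studied it by experiments and a statistical model, and Huang and Tikhomirov \cite{HT} proved a polynomial bound for partial pivoting. Urschel \cite{Urs} recently proved Trefethen's conjecture that it is rarely much larger than $\sqrt n$; see also \cite{SY,Tre}. For elimination without pivoting, see \cite{SST,Urs,YC}. To our knowledge, no limiting distribution was known for the singular values of the factors.

In this paper, we find this distribution. If $L$ is the unit lower triangular factor of the $n\times n$ pivot block, then in the bulk of the spectrum
\begin{equation}\label{eq:intro}
\sigma_j(L)=n^{1/2-j/n+o(1)},\qquad \sigma_j(X)=n^{-j/n+o(1)}.
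\end{equation}
Thus the logarithms of the singular values are asymptotically uniformly distributed. The result has three features. First, it holds for every full-rank $A$ and every polynomial sketch size $l\ge n$, so it includes ordinary elimination on a square Gaussian matrix. Second, it holds at once for every pivot order with bounded multipliers, however that order is computed. Third, the same method shows that \emph{every} pivot order and column scaling leaves a condition number of at least $cn/(\log^2n\log l)$. To match what QR achieves with $2n$ rows, LU would need at least $\exp(cn/\log^2n)$ rows.

One question is not settled here. The law leaves out $o(n)$ extreme singular values, and we do not prove the matching upper bound $\cond(X)\le n^{1+o(1)}$ for partial pivoting.

Section~\ref{sec:algs} describes the preconditioner and the pivoting strategies. Section~\ref{sec:theory} contains the theorems and their proofs, and Section~\ref{sec:app} gives applications. Some tail estimates are deferred to Appendix~\ref{app:tails}.

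\section{The LU preconditioner and its pivots}\label{sec:algs}

Throughout, $A\in\R^{m\times n}$ has rank $n$, and $l\ge n$. A \emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries. Singular values are listed in decreasing order, $\cond=\sigma_1/\sigma_n$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ and the constants in $O(\cdot)$ are absolute. In all estimates, $n$ is larger than an absolute constant.

\subsection{Existing method review}
Algorithm~\ref{alg:rlu} is the randomized LU-CholeskyQR method of \cite{FGL} with a Gaussian sketch. We make the pivoting explicit and also allow a column permutation.

\begin{algorithm}[htbp]
\caption{Randomized LU-CholeskyQR with a Gaussian sketch}\label{alg:rlu}
\begin{algorithmic}[1]
\STATE Draw a Gaussian matrix $\Omega\in\R^{l\times m}$ and form $\Omega A$.
\STATE Choose an ordered list $\pi$ of $n$ distinct rows and a permutation matrix $\Pi$.
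\STATE Factor the pivot block $\Omega_\pi A\Pi=L\widehat U$, with $L$ unit lower triangular.
\STATE Form $X=A\Pi\widehat U^{-1}$ and apply CholeskyQR to $X$.
\end{algorithmic}
\end{algorithm}

We call $(\pi,\Pi)$ a \emph{pivot order}. There are at most $l^nn!\le l^{2n}$ of them. Almost surely, the factorization in step 3 exists for all of them.

\subsection{Strategies of choosing pivots}
In practice, steps 2 and 3 are interleaved. Our analysis uses only one property of the outcome, the largest multiplier
\[
\tau=\max_{i,j}|L_{ij}|\ge1 .
\]
Partial, rook and complete pivoting give $\tau=1$. Threshold pivoting bounds $\tau$ by the reciprocal of the threshold. Tournament pivoting \cite{GDX}, applied to the sketch as a single panel, also gives $\tau=1$, because its last round is partial pivoting on a set of rows containing the pivot block.

\section{Theoretical analysis}\label{sec:theory}

We first remove $A$ from the problem. We then find the exact law of the principal minors of $L^TL$ for a fixed pivot order. Each minor splits into two parts. One is so concentrated that no choice of pivots can affect it, and the other is bounded deterministically in terms of $\tau$.

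\begin{proposition}\label{prop:reduce}
Fix a pivot order, and let $A\Pi=QR$ be a reduced QR decomposition. Then $B=\Omega_\pi Q$ is an $n\times n$ Gaussian matrix. Its LU decomposition $B=LU$ has the same factor $L$ as the pivot block, and
\[
X=QU^{-1}=QB^{-1}L .
\]
\end{proposition}
\begin{proof}
The matrix $B$ is Gaussian because $Q^TQ=I_n$. Since $\Omega_\pi A\Pi=BR=L(UR)$, uniqueness of the LU decomposition gives $\widehat U=UR$.
\end{proof}

\subsection{An exact law for the minors}

In this subsection, $B=LU$ is an $n\times n$ Gaussian matrix factored without pivoting, and $v_1,\dots,v_n$ are the columns of $L$. Note that
\begin{equation}\label{eq:flag}
\spn\{v_j,\dots,v_n\}=\spn\{e_j,\dots,e_n\}.
\end{equation}
For $S\subset[n]$, let $V_S=\spn\{v_s:s\in S\}$. For $i,j\notin S$, let $\rho_{ij|S}$ be the cosine of the angle between the components of $v_i$ and $v_j$ orthogonal to $V_S$. Then
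\begin{equation}\label{eq:sine}
1-\rho_{ij|S}^2=\frac{\dist(v_i,V_{S\cup\{j\}})^2}{\dist(v_i,V_S)^2}.
\end{equation}

A \emph{schedule} is a sequence of $\binom n2$ swaps of adjacent entries that turns the list $(n,\dots,1)$ into $(1,\dots,n)$. Each pair $i<j$ is swapped exactly once. Let $S_{ij}$ be the set of entries to the left of that pair at the time of its swap. Finally, let $\mu_d$ be the law on $(-1,1)$ with density proportional to $(1-x^2)^{d/2-1}$. This is the law of one coordinate of a uniform unit vector in $\R^{d+1}$, and under it $1-x^2\sim\mathrm{Beta}(d/2,1/2)$.

The next proposition is a probabilistic form of the factorization behind the Gindikin--Karpelevich formula \cite{GK}. Independent partial correlations also appear in Joe's construction of random correlation matrices \cite{Joe}. We give an elementary proof of the form we need.

\begin{proposition}\label{prop:schedule}
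For every fixed schedule, the variables $\rho_{ij|S_{ij}}$, $i<j$, are independent, and $\rho_{ij|S_{ij}}$ has law $\mu_{j-i}$.
\end{proposition}

\begin{proof}
\emph{Step 1: one schedule.} Move $1$ to the front, then move $2$ to the second place, and so on. Let $b$ be the first column of $B$, so that $v_1=b/b_1$. We have $S_{1j}=\{j+1,\dots,n\}$, and \eqref{eq:flag} gives
\[
\rho_{1j|S_{1j}}=\frac{\operatorname{sgn}(b_1)\,b_j}{(b_1^2+\dots+b_j^2)^{1/2}},\qquad j=2,\dots,n.
\]
By spherical coordinates, these variables are independent with laws $\mu_{j-1}$.

All later sets $S_{ij}$ contain $1$. The later cosines are therefore those of $Pv_2,\dots,Pv_n$, where $P$ is the orthogonal projection onto $b^\perp$. Apply Gram--Schmidt to $Pe_n,\dots,Pe_2$ to obtain an orthonormal basis $f_n,\dots,f_2$ of $b^\perp$. In the basis $f_2,\dots,f_n$, the matrix $[Pv_2,\dots,Pv_n]$ is lower triangular with positive diagonal, and
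\[
PB(:,2{:}n)=[Pv_2,\dots,Pv_n]\;U(2{:}n,2{:}n).
\]
Conditionally on $b$, the left side is a Gaussian matrix of order $n-1$ in this basis. The vectors $Pv_j$ are positive multiples of the columns of its $L$ factor. Induction on $n$ proves the claim for this schedule.

\emph{Step 2: changing the schedule.} Schedules are reduced words of the longest permutation. Any two are connected by moves of the following two kinds \cite[Theorem 3.3.1]{BB}. The first exchanges two consecutive swaps at disjoint positions, and changes no $S_{ij}$. The second takes three consecutive swaps that turn adjacent entries $(k,j,i)$ into $(i,j,k)$, where $i<j<k$, and performs this reversal in the other possible way. If $S$ is the set to the left of these entries, the two ways produce the triples
\[
(x,y,z)=(\rho_{ij|S},\ \rho_{jk|S},\ \rho_{ik|S\cup\{j\}}),\qquad
(x',y',z')=(\rho_{ij|S\cup\{k\}},\ \rho_{jk|S\cup\{i\}},\ \rho_{ik|S}).
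\]
All other variables are unchanged. The triples are related by
\[
z'=xy+z\sqrt{(1-x^2)(1-y^2)},\quad
x'=\frac{x-yz'}{\sqrt{(1-y^2)(1-z'^2)}},\quad
y'=\frac{y-xz'}{\sqrt{(1-x^2)(1-z'^2)}}.
\]
Denote this map by $T$. Replacing the three projected vectors by their dual basis shows that $T(-x',-y',-z')=(-x,-y,-z)$. Hence $T$ is a bijection of $(-1,1)^3$. It suffices to prove that $T$ preserves $\mu_\alpha\otimes\mu_\beta\otimes\mu_{\alpha+\beta}$, where $\alpha=j-i$ and $\beta=k-j$.

The Gram determinant of the three normalized projected vectors can be computed in three ways:
\[
(1-x^2)(1-y^2)(1-z^2)=(1-y^2)(1-z'^2)(1-x'^2)=(1-x^2)(1-z'^2)(1-y'^2).
\]
With $\kappa=(1-z^2)/(1-z'^2)$, this gives
\[
1-x'^2=\kappa(1-x^2),\qquad 1-y'^2=\kappa(1-y^2),\qquad 1-z'^2=\kappa^{-1}(1-z^2).
\]
The density $p$ of the product measure therefore satisfies $p(x',y',z')=\kappa^{-1}p(x,y,z)$.

To find the Jacobian of $T$, put $s=\sqrt{(1-x^2)(1-y^2)}$. The map $(x,y,z)\mapsto(x,y,z')$ has Jacobian $s$. At fixed $z'$, the map $(x,y)\mapsto(x',y')$ has Jacobian
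\[
\frac1{s(1-z'^2)}\Big(1-\frac{(z'-xy)^2}{s^2}\Big)=\frac\kappa s .
\]
Thus $T$ has Jacobian $\kappa$, and it preserves the measure.
\end{proof}

For $I\subset[n]$, let $L_I$ consist of the columns of $L$ indexed by $I$, and put
\[
\Delta(I)=\det(L_I^TL_I),\qquad\Delta(\emptyset)=1.
\]
For $i\in I$ and $i\le j\le n$, define
\begin{equation}\label{eq:d}
d_i^I(j)=\dist\big(v_i,\ \spn\{v_s:s\in I,\ s>i\}+\spn\{e_{j+1},\dots,e_n\}\big).
\end{equation}
For $j>i$, set $\xi^I_{ij}=2\log\big(d_i^I(j)/d_i^I(j-1)\big)\ge0$.

\begin{theorem}[Product Formula]\label{thm:product}
For every fixed $I\subset[n]$,
\begin{equation}\label{eq:product}
\log\Delta(I)=\sum_{i\in I,\ j\notin I,\ i<j}\xi^I_{ij}.
\end{equation}
The summands are independent, and $\exp(-\xi^I_{ij})\sim\mathrm{Beta}\big(\frac{j-i}2,\frac12\big)$.
\end{theorem}

\begin{proof}
Gram--Schmidt in decreasing order of the indices gives $\Delta(I)=\prod_{i\in I}d_i^I(n)^2$. We have $d_i^I(i)=1$, and $d_i^I(j)=d_i^I(j-1)$ when $j\in I$. So \eqref{eq:product} follows by telescoping. For $j\notin I$, \eqref{eq:flag} and \eqref{eq:sine} give
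\[
\exp(-\xi_{ij}^I)=1-\rho_{ij|S}^2,\qquad S=\{s\in I:s>i\}\cup\{j+1,\dots,n\}.
\]
Now start from the list $(n,\dots,1)$. Take the elements of $I$ in decreasing order, and move each to the left past all larger elements of $I^c$. When $i$ passes $j$, the set to their left is exactly $S$. Each of these swaps removes an inversion, so they can be completed to a schedule. Proposition~\ref{prop:schedule} applies.
\end{proof}

\subsection{Estimates for all pivot orders}

The variable $\xi^I_{ij}$ has mean about $1/(j-i)$, and its tail decays at a rate proportional to $j-i$. We therefore separate near pairs from far pairs. Put
\[
h=\lceil n/\log n\rceil,\qquad w=\lceil\log^2n\,\log l\rceil .
\]
Write $\log\Delta(I)=N(I)+\Phi(I)$, where $N(I)$ collects the terms of \eqref{eq:product} with $j-i<w$ and $\Phi(I)$ collects the rest. Define the deterministic quantity
\[
\cE(I)=\sum_{i\in I,\ j\notin I,\ j-i\ge w}\frac1{j-i}.
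\]

\begin{proposition}[Near Pairs]\label{prop:near}
For every unit lower triangular $L$ and all $I'\subset I\subset[n]$,
\[
0\le N(I)\le N(I')+|I\setminus I'|\log(w\tau^2).
\]
\end{proposition}
\begin{proof}
By telescoping, $N(I)=\sum_{i\in I}\log d_i^I(j_i)^2$, where $j_i=\min(i+w-1,n)$. By \eqref{eq:d},
\[
1\le d_i^I(j_i)^2\le\sum_{k=i}^{j_i}L_{ki}^2\le w\tau^2 .
\]
For $i\in I'$ we also have $d_i^I(j_i)\le d_i^{I'}(j_i)$, since the subspace in \eqref{eq:d} grows with $I$.
\end{proof}

\begin{proposition}[Far Pairs]\label{prop:far}
There is an event $\mathcal G$ of probability at least $1-l^{-n}$ on which the following statements hold for every pivot order, with $B$ as in Proposition~\ref{prop:reduce}.
\begin{enumerate}
\item[(a)] For the unit lower triangular factors of both $B$ and $B^T$, and for every $I\subset[n]$,
\[
|\Phi(I)-\cE(I)|\le22h .
\]
\item[(b)] $\|B\|_2^2\le25\,n\log l$.
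\item[(c)] The matrix $Z$ of the first $n-h$ columns of $B$ satisfies $\det(Z^TZ)\ge\big(\frac n{2e}\big)^{n-h}l^{-16\log n}$.
\end{enumerate}
\end{proposition}

The proof combines Theorem~\ref{thm:product} with Chernoff bounds and a union bound; see Appendix~\ref{app:tails}. The rest of this section is deterministic on $\mathcal G$. In particular, the pivot order may depend on $\Omega$ and $A$ in any way.

\subsection{The singular values}

We begin with a bound that needs no assumption on the multipliers.

\begin{theorem}[Arbitrary Pivots]\label{thm:lower}
On $\mathcal G$, for every pivot order and every invertible diagonal matrix $D$,
\[
\min\{\cond(XD),\ \cond(LD)\}\ge\frac{c\,n}{\log^2n\,\log l}.
\]
\end{theorem}

\begin{proof}
We may assume $\log(n/w)\ge1$, since otherwise the claim is trivial. Let $M=(LD)^T(LD)$ and $|I|=h$. Jacobi's identity for complementary minors and $\det L=1$ give
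\[
\cond(LD)^{2h}\ge\det(M_{I,I})\det\big((M^{-1})_{I,I}\big)
=\frac{\det(M_{I,I})\det(M_{I^c,I^c})}{\det M}=\Delta(I)\Delta(I^c).
\]
Since $N\ge0$, the logarithm of the right side is at least $\cE(I)+\cE(I^c)-44h$. Averaging over all $I$ of size $h$, we find
\[
\avg_I\big(\cE(I)+\cE(I^c)\big)=\frac{2h(n-h)}{n(n-1)}\sum_{d=w}^{n-1}\frac{n-d}d
\ge2h\Big(1-\frac hn\Big)\Big(\log\frac nw-1\Big).
\]
As $(h/n)\log n\le2$, it follows that $\log\cond(LD)\ge\log(n/w)-25$.

By Proposition~\ref{prop:reduce}, $\cond(XD)=\cond(U^TD^{-1})$. The matrix $U^TD^{-1}$ is a column scaling of the unit lower triangular factor of $B^T$, so the same argument applies to it.
\end{proof}

We now come to the main result. Its proof compares elementary symmetric polynomials of the squared singular values, a device familiar from volume sampling \cite{DRVW}.

\begin{theorem}[Log-Uniform Law]\label{thm:law}
On $\mathcal G$, for every pivot order,
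\begin{equation}\label{eq:upper}
\sigma_r(L)\le C\tau(\log l)^6\,n^{1/2-r/n}\qquad(h\le r\le n),
\end{equation}
and
\begin{equation}\label{eq:mean}
\frac1n\sum_{j=1}^n\Big|\log\sigma_j(L)-\Big(\frac12-\frac jn\Big)\log n\Big|\le C\log(\tau\log l).
\end{equation}
\end{theorem}

\begin{proof}
Fix $r\ge h$ and $I=\{i_1<\dots<i_r\}$. Below, $\avg_{I'}$ is the average over all subsets $I'\subset I$ of size $r-h$.

\emph{Step 1: the change in $\cE$.} Write $\cE(I)=\sum_{i\in I}a_i-\cP(I)$, where
\[
a_i=\sum_{d=w}^{n-i}\frac1d\le\log n,\qquad
\cP(I)=\sum_{i,j\in I,\ j-i\ge w}\frac1{j-i}.
\]
For $w\le d<r$ we have $\sum_{p=1}^{r-d}(i_{p+d}-i_p)\le dn$, because each gap of $I$ is counted at most $d$ times. The Cauchy--Schwarz inequality gives
\[
\cP(I)\ge\sum_{d=w}^{r-1}\frac{(r-d)^2}{dn}\ge\frac{r^2}n\Big(\log\frac rw-2\Big)
\ge\frac{r^2}n\big(\log n-\log(e^2w\log n)\big).
\]
This also holds when $r\le w$, since the last two expressions are then negative. An element of $I$ lies in a fraction $1-h/r$ of the sets $I'$, and a pair lies in a fraction at most $(1-h/r)^2$. Therefore
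\begin{equation}\label{eq:change}
\begin{split}
\cE(I)-\avg_{I'}\cE(I')&\le h\log n-\frac{h(2r-h)}{r^2}\cP(I)\\
&\le h\Big[\Big(1-\frac{2r}n\Big)\log n+2+2\log(e^2w\log n)\Big].
\end{split}
\end{equation}

\emph{Step 2: the change in the minors.} Propositions~\ref{prop:near} and~\ref{prop:far} give
\[
\log\Delta(I)\le\log\Delta(I')+h\log(w\tau^2)+\cE(I)-\cE(I')+44h .
\]
Average over $I'$, and use \eqref{eq:change} and the arithmetic--geometric mean inequality. We obtain
\begin{equation}\label{eq:minor}
\Delta(I)\le\Gamma^h\avg_{I'}\Delta(I'),\qquad \Gamma=C\tau^2w^3(\log n)^2\,n^{1-2r/n}.
\end{equation}

\emph{Step 3: from minors to singular values.} Let $s_k$ be the $k$th elementary symmetric polynomial of the numbers $\lambda_j=\sigma_j(L)^2$. Then $s_k=\sum_{|I|=k}\Delta(I)$. Summing \eqref{eq:minor} over all $I$ of size $r$ yields
\[
\binom rh s_r\le\Gamma^h\binom{n-r+h}h s_{r-h}\le\Big(\frac{en\Gamma}h\Big)^hs_{r-h}.
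\]
On the other hand, the complement of any set of size $r-h$ contains at least $h$ elements of $[r]$. Hence
\[
\binom rh s_r=\sum_{|J|=r-h}\ \prod_{j\in J}\lambda_j\sum_{H\subset J^c,\ |H|=h}\ \prod_{k\in H}\lambda_k\ \ge\ \lambda_r^h\,s_{r-h}.
\]
Thus $\lambda_r\le e\Gamma\log n$. Since $w\le2\log^3l$, this proves \eqref{eq:upper}.

\emph{Step 4: the two-sided estimate.} Put $f_j=\log\sigma_j(L)-(\frac12-\frac jn)\log n$ and $K=\tau\log l$. For $j\ge h$, \eqref{eq:upper} gives $f_j\le C\log K$. For $j<h$, the bound $\sigma_j(L)\le\|L\|_F/\sqrt j\le n\tau/\sqrt j$ gives
\[
f_j\le\log\tau+\tfrac12\log(n/j)+2 .
\]
Together these show $\sum_j\max(f_j,0)\le Cn\log K$. Finally, $\det L=1$ implies $\sum_jf_j=\frac12\log n\ge0$. So $\sum_j|f_j|\le2\sum_j\max(f_j,0)$, which proves \eqref{eq:mean}.
\end{proof}

The next theorem gives the pointwise form \eqref{eq:intro}.

\begin{theorem}[The Preconditioned Matrix]\label{thm:X}
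Let $\eta=\sqrt{\log(\tau\log l)/\log n}$. On $\mathcal G$, for every pivot order and every $j$ with $4\eta n\le j\le(1-\eta)n$,
\[
\sigma_j(L)=n^{1/2-j/n+O(\eta)},\qquad\sigma_j(X)=n^{-j/n+O(\eta)} .
\]
\end{theorem}

\begin{proof}
We may assume $\eta\le1/5$. Keep the notation $f_j$ and $K$ of the previous proof, and put $q=\lceil\eta n\rceil\ge h$. Note that $\log K\le(\log K)/\eta=\eta\log n$.

By \eqref{eq:upper}, $f_j\le C\eta\log n$ for all $j\ge h$. For $j\le i<j+q$, monotonicity of the singular values gives $f_i\le f_j+(q/n)\log n$. If $j\le(1-\eta)n$, we may average over these $i$ and use \eqref{eq:mean} to get
\[
f_j\ge-\frac{Cn\log K}q-\frac qn\log n\ge-C\eta\log n .
\]
This proves the claim for $L$.

Next, put $\beta=5\sqrt{n\log l}$, so that $\beta=n^{1/2+O(\eta)}$. Since $\log l\le K\le n^{1/25}$, Proposition~\ref{prop:far}(c) gives
\[
\sum_{i=1}^{n-h}\log\frac{\beta^2}{\sigma_i(Z)^2}\le n\log(50e\log l)+16\log n\log l\le Cn\log K .
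\]
The terms are nonnegative by Proposition~\ref{prop:far}(b), and they increase with $i$. Considering only the last $q$ terms, we find
\[
\sigma_{n-2q+1}(B)\ge\sigma_{n-h-q+1}(Z)\ge\beta\exp(-Cn\log K/q)\ge n^{1/2-C\eta}.
\]
The matrix $X$ has the singular values of $B^{-1}L$. By the multiplicative Weyl inequalities,
\[
\frac{\sigma_j(L)}\beta\le\sigma_j(X)\le\frac{\sigma_{j-2q+1}(L)}{\sigma_{n-2q+1}(B)} .
\]
For $j\ge4\eta n$ we have $j-2q+1\ge h$, so the bounds on $L$ finish the proof.
\end{proof}

\begin{remark}
We have $\eta\to0$ whenever $\tau\le n^{o(1)}$ and $\log l\le n^{o(1)}$. For partial pivoting with $l$ polynomial in $n$, we have $\eta=O(\sqrt{\log\log n/\log n})$. The constants and the powers of the logarithms have not been optimized.
\end{remark}

\paragraph{Summary}
Pivoting selects one of at most $l^{2n}$ orders. This is too little freedom to alter the far pairs in the product formula, and the far pairs produce the geometric progression of singular values. Bounded multipliers are needed only to keep the near pairs from adding to it.

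\section{Applications}\label{sec:app}

\subsection{Gaussian elimination on a square matrix}
Take $A=I_n$ and $l=n$. Then $\sigma_j(U)=1/\sigma_{n+1-j}(X)$, and Theorem~\ref{thm:X} with the Borel--Cantelli lemma gives the following.

\begin{corollary}
For each $n$, let $L$ and $U$ be the factors of an $n\times n$ Gaussian matrix under any pivoting rule with $\tau\le n^{o(1)}$. Almost surely, the empirical distributions of
\[
\Big\{\frac{\log\sigma_j(L)}{\log n}\Big\}_{j\le n}\qquad\text{and}\qquad\Big\{\frac{\log\sigma_j(U)}{\log n}\Big\}_{j\le n}
\]
converge weakly to the uniform distributions on $[-\frac12,\frac12]$ and $[0,1]$, respectively.
\end{corollary}

\subsection{Choosing between LU and QR}
With a Gaussian sketch, the QR preconditioner has bounded condition number already at $l=2n$ \cite{FGL}. For the LU preconditioner, Theorem~\ref{thm:lower} shows that on $\mathcal G$
\[
\cond(XD)\le\kappa_0\quad\Longrightarrow\quad l\ge\exp\Big(\frac{cn}{\kappa_0\log^2n}\Big),
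\]
whatever the pivots and the scaling. For polynomial $l$, the Gram matrix $X^TX$ formed by CholeskyQR has condition number at least $n^{2-o(1)}$. The same matrix appears in the preconditioned normal equations for least squares.

A correction of small rank does not close this gap. Suppose that $\eta\to0$, and that $X'-X$ has rank at most $k=\lfloor\varepsilon n\rfloor$ for a fixed $\varepsilon\in(0,\frac12)$. Interlacing and Theorem~\ref{thm:X} give
\[
\cond(X')\ge\sigma_{k+1}(X)/\sigma_{n-k}(X)=n^{1-2\varepsilon+o(1)} .
\]

\subsection{Row extraction}
The experiments of \cite{FGL} use $l$ rows of $A$ as the sketch, for test matrices with random singular vectors. Our results extend to this setting. Let $A$ have full rank and a law invariant under left multiplication by orthogonal matrices, with $m\ge2n$. Extract $l$ distinct rows independently of $A$, and use any row pivoting.

We can realize the orthogonal factor of $A=QR$ as $Q=GR_G^{-1}$, where $G$ is an $m\times n$ Gaussian matrix and $R_G$ is its triangular QR factor. If $G_\pi=LU$, then $\widehat U=UR_G^{-1}R$ and $X=GU^{-1}$. With probability at least $1-2e^{-cm}$, the singular values of $G$ lie in $[\sqrt m/5,2\sqrt m]$ \cite{DS}. Now apply Section~\ref{sec:theory} with $I_n$ in place of $A$ and the extracted rows of $G$ in place of $\Omega$. Theorems~\ref{thm:lower} and~\ref{thm:X} then hold for $X/\sqrt m$.

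Some assumption beyond incoherence is necessary here. Let $W$ be unit lower triangular with all entries below the diagonal equal to $-\frac12$, and let $A$ be a stack of copies of $W$. All rows of $Q$ have the same norm. If the sample contains a copy of each row of $W$, partial pivoting returns $\widehat U=I_n$, and $\cond(X)=\cond(W)\ge\frac12(\frac32)^{n-2}$.

\appendix
\section{Proof of Proposition~\ref{prop:far}}\label{app:tails}

Fix a pivot order and put $x=4n\log l$. Both $B$ and $B^T$ are Gaussian.

\emph{Part (a).} Let $e^{-\xi}\sim\mathrm{Beta}(d/2,1/2)$ and $\varphi(\theta)=\log\E e^{\theta\xi}$. In terms of the digamma function $\psi$,
\[
\varphi'(0)=\psi\big(\tfrac{d+1}2\big)-\psi\big(\tfrac d2\big)=\int_0^1\frac{2t^{d-1}}{1+t}\,dt\in\Big[\frac1d,\ \frac1d+\frac1{d^2}\Big].
\]
For $|\theta|\le d/4$,
\[
\varphi''(\theta)=\psi'\big(\tfrac d2-\theta\big)-\psi'\big(\tfrac{d+1}2-\theta\big)
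=\sum_{k\ge0}\frac{(-1)^k}{(d/2-\theta+k/2)^2}\le\frac{16}{d^2}.
\]
Hence $\varphi(\theta)-\theta/d\le9\theta^2/d^2$ for $1\le|\theta|\le d/4$. The sum of $(j-i)^{-2}$ over all pairs with $j-i\ge w$ is at most $2n/w$. By the independence in Theorem~\ref{thm:product}, for each fixed $I$,
\[
\E\exp\big(\theta(\Phi(I)-\cE(I))\big)\le\exp(18\theta^2n/w),\qquad1\le|\theta|\le w/4 .
\]
Taking $\theta=\pm w/\log n$ and using Markov's inequality gives
\[
\P\Big[|\Phi(I)-\cE(I)|>\frac{18n}{\log n}+\frac{x\log n}w\Big]\le2e^{-x}.
\]
The threshold is at most $22n/\log n\le22h$.

\emph{Part (b).} The standard bound $\P[\|B\|_2>2\sqrt n+\sqrt{2x}]\le e^{-x}$ applies \cite{DS}, and $(2\sqrt n+\sqrt{2x})^2\le25n\log l$.

\emph{Part (c).} By Gram--Schmidt, $\det(Z^TZ)$ is a product of independent variables $\chi^2_d$, $d=h+1,\dots,n$. Put $p=h/4\ge1$. Log-convexity of the gamma function gives $\Gamma(y+p)\ge y^p\,\Gamma(y)$ for $y>0$. Hence
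\[
\E(\chi_d^2)^{-p}=\frac{\Gamma(d/2-p)}{2^p\,\Gamma(d/2)}\le(d-2p)^{-p}\le(d/2)^{-p}.
\]
By Markov's inequality, with probability at least $1-e^{-x}$,
\[
\det(Z^TZ)\ge e^{-x/p}\prod_{d=h+1}^n\frac d2\ \ge\ l^{-16\log n}\Big(\frac n{2e}\Big)^{n-h}.
\]

Finally, take a union bound over the pivot orders, the matrices $B$ and $B^T$, and the $2^n$ sets $I$. The total failure probability is at most $l^{2n}(2^{n+2}+2)\,l^{-4n}\le l^{-n}$. \qed

\end{document}
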